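\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Tube}{\mathbb S}
\newcommand{\Img}{\mathbb T}
\newcommand{\w}{\mathbf w}
\newcommand{\hw}{\widehat{\mathbf w}}
\newcommand{\he}{\widehat e}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{How Exact Is the Wasserstein Tube?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein Tube MPC describes the state of a stable LTI system with bounded noise by a Wasserstein ball supported on the robust tube. This ball was introduced as the exact image of a ball of noise distributions. We ask what noise is actually needed to generate its members. For a full-dimensional polytopic noise support in $\R^d$, we show the following. (1) If the noise has a density and the closed-loop matrix is nonzero, then almost surely the tube is strictly larger than the image, at every time $t\ge2$ and every positive radius, unless the image already contains all distributions on the robust tube. (2) For interior samples and non-nilpotent dynamics, covering the tube requires multiplying the noise radius by a factor of order $\sqrt t$. (3) If instead the radius is kept and the support is padded by $O(d\log 2d)$ diameters, the tube is covered for all stable dynamics, horizons and data, and this order is optimal. (4) For interior samples, the exact transport cost up to level $r$ depends on the support only in two time windows of length proportional to $dr^2$. Result (3) rests on a sharp inequality: in a stable system of order $d$, the minimum-energy input reaching a state has a peak within a factor $O(d\log 2d)$ of the smallest possible one.
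\end{abstract}

\section{Introduction}

Tube MPC plans a nominal trajectory and keeps it away from the constraints by a margin that absorbs the noise. In the robust version \cite{mayne2005}, this margin is the set of all errors that bounded noise can cause. When noise samples are available, Wasserstein distributionally robust optimization \cite{esfahani2018} offers a less pessimistic description, provided that a ball of noise distributions can be carried through the dynamics. This is usually done by outer approximation \cite{boskos2021,figueiredo2025}.

For a surjective linear map $D$ on the whole space, no approximation is needed. The image of a Euclidean Wasserstein ball is the ball of equal radius for the cost $\|D^\dagger\cdot\|_2$ \cite{propagation,capture}. The arXiv versions of these works add that the identity persists when the distributions are confined to a subset. On this basis, Aolaritei, Fochesato, Lygeros and D\"orfler \cite{wtmpc} introduced the \emph{Wasserstein tube} and stated that it captures the uncertainty of the state exactly \cite[Proposition~1]{wtmpc}.

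The tube combines two tests. A state must be reachable by noise that respects the support, and it is priced by the least-energy perturbation of a sample trajectory that reaches it. These need not be the same noise trajectory. It is therefore natural to ask: \emph{what noise does it take to generate the members of the Wasserstein tube?} We give the following answer for stable closed-loop dynamics in $\R^d$.
\begin{itemize}
\item The given noise ball is not enough. For noise with a density and a nonzero closed-loop matrix, the claimed equality almost surely fails at all times $t\ge2$ and all nontrivial radii. For interior samples and non-nilpotent dynamics, the radius must grow by a factor of order $\sqrt t$ to cover the tube (Theorem~\ref{thm:inexact}).
\item The same radius is enough once the support is padded by $O(d\log 2d)$ diameters. The padding does not depend on the dynamics, the horizon, the radius or the data. Its order is optimal for every support (Theorem~\ref{thm:pad}).
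\item For interior samples, the tube therefore overestimates the robustness premium of a half-space CVaR constraint by a factor bounded independently of the dynamics and the horizon (Corollary~\ref{cor:cvar}).
\item For interior samples, the exact transport cost up to any given level is the value of a convex program whose size is independent of the horizon and of the closed-loop matrix (Theorem~\ref{thm:memory}).
\end{itemize}
The tube always contains the true image. The safety and recursive feasibility statements of \cite{wtmpc} do not use the reverse inclusion, so they are not affected.

Our main tool is Theorem~\ref{thm:peak}, which determines the order of the worst peak-to-peak gain of $D^\dagger D$ over all stable reachability matrices $D$. Equivalently, it bounds the Lebesgue constant of least squares by $d$ damped exponentials, uniformly in the exponents and the window. To our knowledge this bound is new. The closest results are the comparison of peak and RMS gains by Boyd and Doyle \cite{boyd1987} and Shadrin's knot-independent bound for the spline projector \cite{shadrin2001}. The former concerns convolution operators, and $D^\dagger D$ is not one. Our proof combines the Hankel argument of \cite{boyd1987} with a polynomial of Hal\'asz \cite{halasz1983}. The matching example starts from an extremal function of Landau \cite{landau1913}.

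\subsection{Mathematical Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its closed unit ball, $[i:j]$ for $\{i,\dots,j\}$, $\oplus$ for the Minkowski sum and $D^\dagger$ for the pseudoinverse. For a sequence of vectors $\w=(w_k)$,
\[
\|\w\|_1=\sum_k|w_k|,\qquad \|\w\|_2^2=\sum_k|w_k|^2,
\]
and $\|\w\|_\infty=\max_k|w_k|$. A sequence $(f_j)_{j\ge0}$ is identified with $f(z)=\sum_jf_jz^j$, and the norm of a power series is that of its coefficients. The probability distributions on $\mathcal X$ form the set $\mathcal P(\mathcal X)$. For $\gamma\in(0,1)$ we use the standard representation
\[
\CVaR_{1-\gamma}(Z)=\max\{\mathbb E[\xi Z]:0\le\xi\le1/\gamma,\ \mathbb E\xi=1\}.
\]
Logarithms are natural, and
\[
\ell_d:=3+\log(d+1).
\]

\section{The Tube and the True Image}

As in \cite{wtmpc}, the error between the true and the nominal state obeys
\[
e_{t+1}=A_Ke_t+w_t,\qquad e_0=0.
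\]
The nominal state only translates the ambiguity sets, so we omit it. From now on, the entries of a noise trajectory $\w=(w_0,\dots,w_{t-1})$ are indexed by \emph{age}, with $w_0$ the most recent. Then
\[
e_t=D\w,\qquad D=\begin{bmatrix}I&A_K&\cdots&A_K^{t-1}\end{bmatrix}.
\]

\begin{assumption}\label{ass}
The matrix $A_K\in\R^{d\times d}$ is Schur stable. The noise lies in a compact convex polytope $\W$ with nonempty interior and diameter $\Delta$. Each entry of the sample trajectories $\hw^{(1)},\dots,\hw^{(n)}$ is one of $n_0$ given samples in $\W$.
\end{assumption}

We say that the samples have \emph{margin} $\rho>0$ if $\widehat w+\rho\mathcal B\subseteq\W$ for each sample $\widehat w$. If the noise has a density, a margin exists almost surely. It does not depend on $t$, because the same $n_0$ samples are reused.

\subsection{Transport Costs in the State Space}

Let $\E_t=D\W^t$ be the robust tube and $\he^{(i)}=D\hw^{(i)}$. Write $\|e\|_G=\|D^\dagger e\|_2$, and let $\widehat{\mathbb P}$ be the empirical distribution of the $\he^{(i)}$. The \emph{Wasserstein tube} $\Tube_t(\varepsilon)$ consists of the $\Q\in\mathcal P(\E_t)$ whose type-1 Wasserstein distance from $\widehat{\mathbb P}$, for the norm $\|\cdot\|_G$, is at most $\varepsilon$.

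Now let $\Xi\supseteq\W^t$ be closed and convex. Consider the type-1 ball in $\mathcal P(\Xi)$, for the norm $\|\cdot\|_2$, of radius $\varepsilon$ around the empirical distribution of the $\hw^{(i)}$. We denote its pushforward through $D$ by $\Img_t^\Xi(\varepsilon)$, and we set
\begin{equation}\label{eq:cost}
c_i^\Xi(e)=\min\{\|\w-\hw^{(i)}\|_2:\ \w\in\Xi,\ D\w=e\},
\end{equation}
with $\min\emptyset=\infty$. For $\Xi=\W^t$ we drop the superscript. Thus $\Img_t(\varepsilon)$ is the \emph{true image} of the noise ball of \cite{wtmpc}.

\begin{lemma}\label{lem:image}
The set $\Img_t^\Xi(\varepsilon)$ consists of the averages $\frac1n\sum_i\Q_i$ of distributions that satisfy
\[
\frac1n\sum_{i=1}^n\int c_i^\Xi\,\mathrm d\Q_i\le\varepsilon .
\]
The tube $\Tube_t(\varepsilon)$ has the same description, with the cost $\|e-\he^{(i)}\|_G$ on $\E_t$ and $\infty$ elsewhere.
\end{lemma}
\begin{proof}
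See Appendix~\ref{app:image}.
\end{proof}

The pseudoinverse gives the unique solution of least norm. Hence $c_i^\Xi(e)\ge\|e-\he^{(i)}\|_G$, with equality if and only if
\begin{equation}\label{eq:lift}
\hw^{(i)}+D^\dagger(e-\he^{(i)})\in\Xi .
\end{equation}
In particular, $\Img_t(\varepsilon)\subseteq\Tube_t(\varepsilon)$.

\subsection{Failure of Exactness}

\begin{example}\label{ex:scalar}
Take $\W=[-1,1]$, $A_K=1/2$, $t=2$ and a single zero trajectory. For $e=3/2$, the trajectory in \eqref{eq:lift} is $(6/5,3/5)\notin\W^2$. The only admissible trajectory reaching $e$ is $(1,1)$. So the Dirac distribution $\delta_{3/2}$ enters $\Tube_2(\varepsilon)$ at $\varepsilon=3/\sqrt5$, but enters $\Img_2(\varepsilon)$ only at $\varepsilon=\sqrt2$.
\end{example}

The next result shows that this is the typical situation, even for arbitrarily small radii.

\begin{theorem}\label{thm:inexact}
Let Assumption~\ref{ass} hold.
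\begin{itemize}
\item[(i)] Suppose that $A_K\ne0$ and that the samples are i.i.d.\ with a density. Almost surely, for all $t\ge2$, all $\varepsilon>0$ and all ways of assembling the trajectories,
\[
\Img_t(\varepsilon)=\Tube_t(\varepsilon)\iff\Img_t(\varepsilon)=\mathcal P(\E_t).
\]
\item[(ii)] Suppose that $A_K$ is not nilpotent and that the samples have margin $\rho$. Let $\kappa_t$ be the infimum of all $\kappa$ such that $\Tube_t(\varepsilon)\subseteq\Img_t(\kappa\varepsilon)$ for every $\varepsilon>0$. Then
\[
\frac{\rho\sqrt t}{\Delta\sum_{k\ge0}\|A_K^k\|}\le\kappa_t\le\frac{\Delta\sqrt t}{\rho}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:inexact}.
\end{proof}

If $A_K=0$ or $t=1$, then \eqref{eq:lift} holds on $\E_t$ with $\Xi=\W^t$, and the tube is exact.

\section{Exactness After Padding the Support}

By Theorem~\ref{thm:inexact}, no fixed enlargement of the radius accounts for the tube at all horizons. We now keep the radius and ask how far the trajectory in \eqref{eq:lift} can leave the support. For $e=D\w$, this trajectory is
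\begin{equation}\label{eq:lift2}
\hw^{(i)}+D^\dagger D(\w-\hw^{(i)}).
\end{equation}
The relevant quantity is thus the peak-to-peak gain of $D^\dagger D$.

\subsection{The Peak of a Minimum-Energy Input}

Since $D^\dagger D$ is an orthogonal projector, its gain is at most $\sqrt t$. Estimates based on $\sum_k\|A_K^k\|$ are free of $t$, but blow up for slow or highly non-normal dynamics. In fact, the order of the system alone controls the gain. We prove this for an arbitrary input matrix.

\begin{theorem}\label{thm:peak}
Let $A\in\R^{d\times d}$ be Schur stable, $B\in\R^{d\times p}$, $t\ge1$, and $D=[B\ \ AB\ \cdots\ A^{t-1}B]$. Then, for every $\w$,
\[
\|D^\dagger D\w\|_\infty\le6d\ell_d\,\|\w\|_\infty .
\]
Conversely, for every $d$ there are a controllable, Schur stable pair with $p=1$ and a horizon $t\ge d$ for which the best constant exceeds $1+d\ell_d/8$.
\end{theorem}
\begin{proof}
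See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

Here $D^\dagger D\w$ is the minimum-energy input that reaches the same state as $\w$. It therefore solves the minimum-peak steering problem up to the factor $6d\ell_d$.

\subsection{The Optimal Padding}

For $s\ge0$, let $\W_s=\W\oplus s\Delta\mathcal B$, and write $\Img_t^s$ for $\Img_t^\Xi$ with $\Xi=(\W_s)^t$.

\begin{theorem}\label{thm:pad}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] If $s\ge6d\ell_d$, then for all $t\ge1$ and $\varepsilon\ge0$,
\[
\Tube_t(\varepsilon)=\Img_t^s(\varepsilon)\cap\mathcal P(\E_t).
\]
\item[(ii)] For every $\W$ there are a Schur stable $A_K$ and a horizon $t$ with the following property. For any sample trajectories and any $s\le d\ell_d/16$, there is a radius $\varepsilon$ with $\Tube_t(\varepsilon)\not\subseteq\Img_t^s(\varepsilon)$.
\end{itemize}
\end{theorem}
\begin{proof}
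See Appendix~\ref{app:pad}.
\end{proof}

Part (i) gives $\Img_t(\varepsilon)\subseteq\Tube_t(\varepsilon)\subseteq\Img_t^s(\varepsilon)$. The feasible set of any distributionally robust constraint over the tube thus lies between two exactly propagated ones of the same radius. This includes the joint CVaR constraint of \cite{wtmpc}, and no margin is required.

\subsection{Distributionally Robust CVaR Constraints}

For a single half-space with normal $a$, we can compare the tube with the unpadded image. Let $V(\mathbb A)$ be the supremum of $\CVaR_{1-\gamma}(a^\top e)$ over an ambiguity set $\mathbb A$. This is the amount by which the nominal constraint is tightened. With $V_0=V(\{\widehat{\mathbb P}\})$, we call $V(\mathbb A)-V_0$ the \emph{robustness premium}.

\begin{corollary}\label{cor:cvar}
Let Assumption~\ref{ass} hold, and let the samples have margin $\rho$. For all $t$, $\varepsilon$, $\gamma$ and $a$,
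\[
V(\Tube_t(\varepsilon))-V_0\le\frac{6d\ell_d\Delta}{\rho}\big(V(\Img_t(\varepsilon))-V_0\big).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cvar}.
\end{proof}

\begin{example}
Time invariance is essential. A scalar time-varying system with gains in $(0,1]$ can produce $D=[1\ \ t^{-3/4}\ \cdots\ t^{-3/4}]$. Take $\W=[-1,1]$, a single zero trajectory, $a=1$ and $\varepsilon=\gamma t^{1/4}$. The tube can place mass $\gamma$ at $e=t^{1/4}$, so its premium is at least $t^{1/4}$. On $\W^t$, however, $D\w\le1+t^{-1/4}\|\w\|_2$. The true premium is therefore at most $2$.
\end{example}

\section{Exact Costs with Finite Memory}

The exact cost \eqref{eq:cost} involves $t$ support constraints. Most of them turn out to be redundant. For an integer $m\ge1$, define
\[
\Xi_m=\{\w:\ w_k\in\W\text{ if }k<m\text{ or }k\ge t-m\}.
\]
The unconstrained entries can be eliminated. Their perturbation acts on the state as $H^{1/2}\zeta$ with squared cost $|\zeta|^2$, where $\zeta\in\R^d$ and
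\[
H=\sum_{k=m}^{t-m-1}A_K^k(A_K^k)^\top .
\]
Hence $c_i^{\Xi_m}$ is the value of a convex program in at most $2m+1$ vectors of $\R^d$, whatever the horizon.

\begin{theorem}\label{thm:memory}
Let Assumption~\ref{ass} hold, let the samples have margin $\rho$, and put $r_m=\rho\sqrt{m/(4d)}$. For all $t\ge1$ and $\varepsilon>0$:
\begin{itemize}
\item[(i)] $\min\{c_i^{\Xi_m},r_m\}=\min\{c_i,r_m\}$ on $\R^d$, for every $i$.
\item[(ii)] For every $\Q\in\Img_t^{\Xi_m}(\varepsilon)$ there is a $\Q'\in\Img_t(\varepsilon)$ with $|\Q(\mathcal F)-\Q'(\mathcal F)|\le\varepsilon/r_m$ for all Borel sets $\mathcal F$.
\item[(iii)] If $\gamma n\in[1:n-1]$ and $r_m\ge n\varepsilon$, then for each Borel set $\mathcal F$, the constraint $\sup_\Q\Q(\mathcal F)\le\gamma$ holds over $\Img_t^{\Xi_m}(\varepsilon)$ if and only if it holds over $\Img_t(\varepsilon)$.
\end{itemize}
For every $d$ and $m$, statement (i) can fail if $r_m$ is replaced by $\rho\sqrt{m/d+7}$.
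\end{theorem}
\begin{proof}
See Appendix~\ref{app:memory}.
\end{proof}

\begin{remark}
It is classical that constraints become inactive after finitely many steps in linear-quadratic control \cite{scokaert1998}. There the number of steps depends on the system matrices, whereas here it depends on them only through $d$. Our proof joins the shift argument used for exponential sums \cite{erdelyi2017} with leverage-score subsampling of the kind used in robust regression \cite{clarkson2019}. Part (iii) uses the knapsack form of Wasserstein chance constraints \cite{chen2024}.
\end{remark}

\section{Future Work}

Theorem~\ref{thm:pad} is sharp in order when the radius is left unchanged. We do not know the optimal padding if the radius may also be doubled, nor the optimal dependence on $d$ in Corollary~\ref{cor:cvar}. Our constants are worst-case values and have not been optimized. For a given design, a sufficient padding can be read off the block rows of $D^\dagger D$.

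\appendices

\section{Proof of Lemma~\ref{lem:image}}\label{app:image}

Optimal couplings exist, and a coupling with an empirical distribution amounts to one conditional distribution per sample. This describes $\Tube_t(\varepsilon)$. It also shows that the noise ball consists of the averages of $\mu_i\in\mathcal P(\Xi)$ with
\[
\frac1n\sum_i\int\|\w-\hw^{(i)}\|_2\,\mathrm d\mu_i\le\varepsilon .
\]
Pushing the $\mu_i$ through $D$ gives $\Q_i$ as in the lemma. Conversely, given the $\Q_i$, push each through the map that sends $e\in D\Xi$ to the unique minimizer in \eqref{eq:cost}. This map is Borel. Indeed, it is the pointwise limit, as $j\to\infty$, of the minimizers over $\Xi$ of $\|\w-\hw^{(i)}\|_2^2+j|D\w-e|^2$, which are continuous in $e$. \qed

\section{Proof of Theorem~\ref{thm:inexact}}\label{app:inexact}

Write $A=A_K$.

\textbf{Step 1: vertices are underpriced.} Let $e$ be a vertex of $\E_t=\bigoplus_{k<t}A^k\W$, and let $D\w=e$ with $\w\in\W^t$. Each summand of an extreme point is extreme. Thus $w_0$ is a vertex $v$ of $\W$, and $Aw_1$ is a vertex $v'$ of $A\W$.

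If $c_i(e)=\|e-\he^{(i)}\|_G$, then by \eqref{eq:lift} we can take $\w=\hw^{(i)}+D^\top y$ for some $y$. So $\widehat w^{(i)}_0+y=v$ and $A(\widehat w^{(i)}_1+A^\top y)=v'$. Eliminating $y$ gives
\begin{equation}\label{eq:affine}
A\widehat w^{(i)}_1-AA^\top\widehat w^{(i)}_0=v'-AA^\top v .
\end{equation}
If the two entries are different samples, \eqref{eq:affine} has probability zero because $A\ne0$. If they are the same sample, it has probability zero unless $A=AA^\top$. That identity would make $A$ a nonzero orthogonal projector, contradicting stability.

There are finitely many choices of $v$, $v'$ and the two samples, and they do not depend on $t$. Hence, almost surely, $c_i(e)>\|e-\he^{(i)}\|_G$ for all $t\ge2$, all trajectories and all vertices $e$.

\textbf{Step 2: proof of (i).} The convex function $e\mapsto\frac1n\sum_i\|e-\he^{(i)}\|_G$ attains its maximum $\bar\varepsilon$ over $\E_t$ at a vertex $\bar e$. If $\varepsilon\ge\bar\varepsilon$, then $\Tube_t(\varepsilon)=\mathcal P(\E_t)$ and the equivalence is trivial.

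If $0<\varepsilon<\bar\varepsilon$, set $\alpha=\varepsilon/\bar\varepsilon$ and $\Q=(1-\alpha)\widehat{\mathbb P}+\alpha\delta_{\bar e}$. By Kantorovich--Rubinstein duality, the distance from $\Q$ to $\widehat{\mathbb P}$ is exactly $\varepsilon$. So $\Q\in\Tube_t(\varepsilon)$. By Step~1,
\[
\eta:=\min_i\big(c_i(\bar e)-\|\bar e-\he^{(i)}\|_G\big)>0 .
\]
Every representation $\Q=\frac1n\sum_i\Q_i$ then satisfies $\frac1n\sum_i\int c_i\,\mathrm d\Q_i\ge\varepsilon+\alpha\eta$. Thus $\Q\notin\Img_t(\varepsilon)$, and both sides of the equivalence are false.

\textbf{Step 3: proof of (ii).} Let $e\in\E_t$. If $\|e-\he^{(i)}\|_G\le\rho$, then \eqref{eq:lift} holds and the two costs agree. Otherwise,
\[
c_i(e)\le\Delta\sqrt t\le(\Delta\sqrt t/\rho)\|e-\he^{(i)}\|_G .
\]
Lemma~\ref{lem:image} now gives the upper bound.

For the lower bound, pick $y$ with $(A^\top)^ky\ne0$ for all $k$, which is possible because $A$ is not nilpotent. Let $e$ maximize $y^\top e$ over $\E_t$. In any admissible trajectory reaching $e$, each entry maximizes a nonzero linear function over $\W$ and so lies on the boundary. Hence $c_i(e)\ge\rho\sqrt t$ for all $i$. On the other hand, $DD^\top\succeq I$ gives
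\[
\|e-\he^{(i)}\|_G\le|e-\he^{(i)}|\le\Delta\sum_{k\ge0}\|A^k\| .
\]
Applying Lemma~\ref{lem:image} to $\delta_e$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:peak}: Upper Bound}\label{app:upper}

The projector $\Pi^{(t)}=D^\dagger D$ depends only on $\ker D$, and the claimed bound increases with $d$. After restricting to the reachable subspace, we may therefore assume that $(A,B)$ is controllable.

Fix $k\in[0:t-1]$ and a unit vector $v\in\R^p$. The sequence $z^kv$ has entry $v$ at position $k$ and zeros elsewhere. Since $\Pi^{(t)}$ is symmetric, it suffices to prove
\begin{equation}\label{eq:goal}
\|\Pi^{(t)}(z^kv)\|_1\le6d\ell_d .
\end{equation}

\textbf{Step 1: infinite horizon.} Define
\[
X=\sum_{j\ge0}A^jB(A^jB)^\top,\quad \Pi_{ij}=(A^iB)^\top X^{-1}A^jB .
\]
The matrices $F=X^{-1/2}AX^{1/2}$ and $L=X^{-1/2}B$ satisfy $FF^\top+LL^\top=I$. We can thus complete $[F\ L]$ to an orthogonal matrix
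\[
U=\begin{bmatrix}F&L\\C&E\end{bmatrix}\in\R^{(d+p)\times(d+p)} .
\]
Let $\Theta_0=E$ and $\Theta_j=CF^{j-1}L$ for $j\ge1$. For $|z|=1$, $u\in\mathbb C^p$ and $x=z(I-zF)^{-1}Lu$, the matrix $U$ maps $(x,u)$ to $(x/z,\Theta(z)u)$. Hence $\Theta(z)$ is unitary on the unit circle.

We have $\Pi_{ij}=(F^iL)^\top F^jL$. The three block identities in $U^\top U=I$ give
\begin{gather*}
\Pi_{00}=I-\Theta_0^\top\Theta_0,\qquad \Pi_{i0}=-\Theta_i^\top\Theta_0\quad(i\ge1),\\
\Pi_{i+1,j+1}=\Pi_{ij}-\Theta_{i+1}^\top\Theta_{j+1}.
\end{gather*}
By symmetry and induction,
\[
\Pi_{jk}=\mathbf 1_{\{j=k\}}I-\sum_{i=0}^{\min\{j,k\}}\Theta_{j-i}^\top\Theta_{k-i}.
\]
Put $f_j=\Pi_{jk}v$ for $j\ge0$, and $\nu(z)=z^kv-f(z)$. Then
\[
\nu(z)=z^k\,\Theta(z)^\top\sum_{i=0}^k\Theta_iz^{-i}v .
\]
Apply Lemma~\ref{lem:partial} to $u^*\Theta(z)v$ for each complex unit vector $u$. This yields
\begin{equation}\label{eq:nu}
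|\nu(z)|\le\ell_d\qquad(|z|=1).
\end{equation}
So $|f(z)|\le\ell_d+1$ on the circle. Since
\[
f_j=B^\top(A^\top)^jy,\qquad y=X^{-1}A^kBv,
\]
Lemma~\ref{lem:hankel} gives
\begin{equation}\label{eq:f}
\|f\|_1\le2d(\ell_d+1).
\end{equation}
We also record that
\begin{equation}\label{eq:null}
\sum_{j\ge0}A^jB\nu_j=A^kBv-Xy=0 .
\end{equation}

\textbf{Step 2: a filter that cancels the poles.} If $t\le100d^2$, the left side of \eqref{eq:goal} is at most $\sqrt t\le10d$, and we are done. Assume $t>100d^2$ and put $\mu=\lfloor(t-1)/(2d)\rfloor$. Then $\mu\ge0.49\,t/d\ge49d$.

We use the following result of Hal\'asz \cite{halasz1983}; see \cite{lachance1979} for the exact extremal value. For each integer $\mu\ge1$ there is a polynomial $h$ of degree at most $\mu$ with $h(0)=1$, $h(1)=0$ and $|h(z)|\le e^{2/\mu}$ for $|z|\le1$.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, and set
\[
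q(z)=\prod_{i=1}^dh(\lambda_iz)=\det(I-zA)\,\sigma(z).
\]
Here $\sigma$ is a polynomial of degree at most $d\mu-d$. Since $q(0)=1$, Parseval's identity gives
\begin{equation}\label{eq:q}
\|q-1\|_2^2=\|q\|_2^2-1\le e^{4d/\mu}-1\le9d^2/t .
\end{equation}
Replacing the coefficients of $\sigma$ by their real parts preserves $q(0)=1$ and does not increase $\|q-1\|_2$. So we take $q$ real.

\textbf{Step 3: the case $k\ge(t-1)/2$.} This case is a Tur\'an-type estimate in the spirit of \cite{kos2008}. Since $k\ge d\mu$, the polynomial $z^kq(1/z)$ is a multiple of the characteristic polynomial of $A$. By the Cayley--Hamilton theorem,
\[
A^kBv=-\sum_{i=1}^{d\mu}q_iA^{k-i}Bv .
\]
The state $A^kBv$ is thus reached within the horizon by an input of norm $\|q-1\|_2$. The input of least norm that reaches it is $\Pi^{(t)}(z^kv)$. By \eqref{eq:q} and the Cauchy--Schwarz inequality, the left side of \eqref{eq:goal} is at most $3d$.

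\textbf{Step 4: the case $k<(t-1)/2$.} Since $f(z)=B^\top(I-zA^\top)^{-1}y$, the product $qf$ is a polynomial of degree less than $d\mu$. Hence $q\nu$ is a polynomial of degree at most $k+d\mu\le t-1$. By \eqref{eq:null},
\[
\sum_jA^jB(q\nu)_j=q(A)\sum_jA^jB\nu_j=0,
\]
so $q\nu\in\ker D$. Now restrict the identity
\[
z^kv=f+q\nu+(1-q)\nu
\]
to positions $[0:t-1]$ and apply $\Pi^{(t)}$. The restriction of $f$ equals $D^\top y$ and is left unchanged. The second term is annihilated. By \eqref{eq:nu} and \eqref{eq:q}, the third term has $2$-norm at most $3d\ell_d/\sqrt t$, and so does its projection. With \eqref{eq:f},
\[
\|\Pi^{(t)}(z^kv)\|_1\le2d(\ell_d+1)+3d\ell_d\le6d\ell_d .
\]
This proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:peak}: Lower Bound}\label{app:lower}

Let $\theta$ be a real Blaschke product of degree $d$. Let $(A,B)$ be a controllable single-input pair whose eigenvalues are the zeros of $\theta$. A square-summable input $u$ satisfies $\sum_ju_jA^jB=0$ exactly when $u(z)$ vanishes at these zeros, with multiplicity. The kernel of the infinite reachability map is therefore the range of multiplication by $\theta$, which is an isometry $T$. Hence the matrix $(\Pi_{ij})$ of Appendix~\ref{app:upper} equals $I-TT^*$.

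Fix $k=\lfloor d/2\rfloor$ and put
\[
p_\theta(z)=T^*z^k=\sum_{i=0}^k\theta_{k-i}z^i .
\]
Then
\begin{equation}\label{eq:column}
\sum_{j\ge0}|\Pi_{jk}|\ge\|\theta p_\theta\|_1-1 .
\end{equation}
We use $k$ zeros to make $p_\theta(1)$ large, and the other $d-k$ zeros to collect this value on separate time scales.

\textbf{Step 1: Landau's function.} Let $a_j=\binom{2j}{j}4^{-j}$ and $R(z)=\sum_{j=0}^ka_jz^j$. The coefficients are positive and strictly decreasing, so $R$ has no zero in the closed unit disc, by the Enestr\"om--Kakeya theorem. Thus
\[
\theta(z)=z^kR(1/z)/R(z)
\]
is a real Blaschke product of degree $k$ \cite{landau1913}. The first $k+1$ coefficients of $R^2$ equal $1$. Hence $p_\theta(1)$ is the coefficient of $z^k$ in $\theta R^2=z^kR(1/z)R(z)$. Using $a_j^2\ge1/(4j)$ for $j\ge1$ and $k+1\ge(d+1)/2$, we obtain
\[
\Lambda:=p_\theta(1)=\sum_{j=0}^ka_j^2\ge1+\tfrac14\log(k+1)>\tfrac14\ell_d .
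\]
In particular, $\|\theta p_\theta\|_1\ge|\theta(1)p_\theta(1)|=\Lambda\ge1$.

\textbf{Step 2: slow modes.} For $\alpha\in(0,1)$, let
\[
b_\alpha(z)=\frac{\alpha-z}{1-\alpha z}=\alpha-(1-\alpha^2)\sum_{j\ge1}\alpha^{j-1}z^j .
\]
For every summable $\phi$, as $\alpha\uparrow1$, we have $b_\alpha\phi\to\phi$ coefficientwise and
\begin{equation}\label{eq:slow}
\|b_\alpha\phi\|_1\to\|\phi\|_1+2|\phi(1)| .
\end{equation}
Indeed, if $\phi$ is a polynomial of degree $N$, the coefficients of $b_\alpha\phi$ beyond $N$ have absolute sum $(1+\alpha)\alpha^N|\phi(1/\alpha)|$. The general case follows by approximation, because $\|b_\alpha\|_1\le3$.

Now replace $\theta$ by $\theta b_\alpha$. The polynomial $p_{\theta b_\alpha}$ has degree at most $k$ and tends to $p_\theta$. By \eqref{eq:slow} and $|\theta(1)|=1$,
\[
\|\theta b_\alpha\,p_{\theta b_\alpha}\|_1\to\|\theta p_\theta\|_1+2|p_\theta(1)| .
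\]
Repeat this $d-k$ times, choosing each new $\alpha$ close enough to $1$. For any $\eta>0$, we obtain a product of degree $d$ for which the right side of \eqref{eq:column} is at least $2(d-k)\Lambda-\eta$. Moreover,
\[
2(d-k)\Lambda\ge1+(d-k)\Lambda>1+d\ell_d/8 .
\]

\textbf{Step 3: finite horizon.} The finite Gramians converge to $X$, so $\Pi^{(t)}_{jk}\to\Pi_{jk}$ for each $j$. For small $\eta$ and large $t$, it follows that
\begin{equation}\label{eq:row}
\sum_{j<t}|\Pi^{(t)}_{kj}|>1+d\ell_d/8 .
\end{equation}
Taking $w_j$ to be the sign of $\Pi^{(t)}_{kj}$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:pad}}\label{app:pad}

\textbf{Part (i).} Let $e=D\w$ with $\w\in\W^t$. Then $\|\w-\hw^{(i)}\|_\infty\le\Delta$. By Theorem~\ref{thm:peak} with $B=I$, the trajectory \eqref{eq:lift2} lies in $\Xi=(\W_s)^t$. So $c_i^\Xi(e)=\|e-\he^{(i)}\|_G$ on $\E_t$, and Lemma~\ref{lem:image} gives the identity.

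\textbf{Part (ii).} Take $(A,B)$, $k$ and $t\ge d$ as in \eqref{eq:row}. Choose $x^+,x^-\in\W$ and a unit vector $u$ with $x^+-x^-=\Delta u$. For an invertible matrix $M$, let $A_K=M^{-1}AM$, which is Schur stable. The associated matrix $D$ has the same kernel as
\[
MD=[M\ \ AM\ \cdots\ A^{t-1}M].
\]
Let $M\to Bu^\top$. The limit of $MD$ has full row rank, by controllability. Hence the blocks of $D^\dagger D$ converge to $\Pi^{(t)}_{ij}uu^\top$. We can therefore fix $M$ such that
\[
\sum_{j<t}|u^\top(D^\dagger D)_{kj}u|>1+d\ell_d/8 .
\]
Choose $\w,\w'\in\{x^+,x^-\}^t$ so that the signs in $w_j-w_j'=\pm\Delta u$ match those of these summands. Then
\begin{equation}\label{eq:far}
|(D^\dagger D(\w-\w'))_k|>(1+d\ell_d/8)\Delta .
\end{equation}

Suppose that $\Tube_t(\varepsilon)\subseteq\Img_t^s(\varepsilon)$ for all $\varepsilon$. For $e\in\E_t$, apply this to $\delta_e$ with $\varepsilon=\frac1n\sum_i\|e-\he^{(i)}\|_G$. Lemma~\ref{lem:image} then forces \eqref{eq:lift} with $\Xi=(\W_s)^t$, for every $i$. In particular, the trajectories \eqref{eq:lift2} for $\w$ and for $\w'$ both lie in $(\W_s)^t$. Their difference is $D^\dagger D(\w-\w')$, and $\W_s$ has diameter $(1+2s)\Delta$. By \eqref{eq:far}, $s>d\ell_d/16$. \qed

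\section{Proof of Corollary~\ref{cor:cvar}}\label{app:cvar}

Let $\Q\in\Tube_t(\varepsilon)$, and let $(\he,e)$ be an optimal coupling of $\widehat{\mathbb P}$ and $\Q$. Let $\xi$ attain the CVaR of $a^\top e$, and put $x=\mathbb E[\xi(e-\he)]$. Then
\[
\CVaR_{1-\gamma}(a^\top e)\le V_0+a^\top x,\qquad \|x\|_G\le\varepsilon/\gamma .
\]
By convexity, $x$ is a difference of two points of $\E_t$. Theorem~\ref{thm:peak} therefore gives $\|D^\dagger x\|_\infty\le6d\ell_d\Delta$.

Set $\beta=\rho/(6d\ell_d\Delta)\le1$. In the empirical distribution of the trajectories, shift the mass $\gamma$ with the largest values of $a^\top D\w$ by $\beta D^\dagger x$. The margin keeps this mass in $\W^t$, and the transport cost is at most $\varepsilon$. Hence $V(\Img_t(\varepsilon))\ge V_0+\beta a^\top x$. Combining the two bounds and taking the supremum over $\Q$ proves the claim. \qed

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

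\textbf{Part (i).} Always $c_i^{\Xi_m}\le c_i$. Suppose that $c_i^{\Xi_m}(e)\le r_m$, and let $\hw^{(i)}+\mathbf u$ be the minimizer. The constraint on $u_k$ is a polyhedron $\mathcal C_k\supseteq\rho\mathcal B$, equal to $\R^d$ for $k\in[m:t-m-1]$. By the optimality conditions of this quadratic program, there is a $y$ such that each $u_k$ is the Euclidean projection of $g_k=(A_K^\top)^ky$ onto $\mathcal C_k$.

Either $u_k=g_k$, or $u_k$ lies on the boundary of $\mathcal C_k$. In both cases $|u_k|\ge\min\{|g_k|,\rho\}$. Therefore
\[
\sum_{k<t}\min\{|g_k|^2/\rho^2,1\}\le r_m^2/\rho^2=m/(4d).
\]
Lemma~\ref{lem:spike} gives $|u_k|=|g_k|<\rho$ for $k\in[m:t-m-1]$. The minimizer thus lies in $\W^t$, and $c_i(e)=c_i^{\Xi_m}(e)$.

\textbf{Part (ii).} Write $\Q=\frac1n\sum_i\Q_i$ as in Lemma~\ref{lem:image}. In each $\Q_i$, move the mass of $\{c_i^{\Xi_m}>r_m\}$ to $\he^{(i)}$. By Markov's inequality, this moves at most a mass $\varepsilon/r_m$ of $\Q$. By (i), the result belongs to $\Img_t(\varepsilon)$.

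\textbf{Part (iii).} For either support $\Xi$, put $\tau_i=\inf_{\mathcal F}c_i^\Xi$. These numbers are all finite or all infinite. If they are infinite, $\Q(\mathcal F)=0$ throughout the ambiguity set. Otherwise, Lemma~\ref{lem:image} gives
\[
\sup_\Q\Q(\mathcal F)=\max\Big\{\sum_i\pi_i:\ 0\le\pi_i\le\tfrac1n,\ \sum_i\pi_i\tau_i\le\varepsilon\Big\}.
\]
In both cases, the supremum is at most $\gamma$ exactly when the $\gamma n$ smallest $\tau_i$ sum to at least $n\varepsilon$. This condition depends only on the numbers $\min\{\tau_i,n\varepsilon\}$. By (i), they agree for the two supports.

\textbf{Sharpness.} Take $\W=[-1,1]^d$, a single zero trajectory and $\rho=1$. Let
\[
A_K^\top=2^{-1/d}SZS^{-1},\qquad S=\mathrm{diag}(1,\eta,\dots,\eta),
\]
where $Z$ is the cyclic shift. Put $l=\lceil m/d\rceil$, take $t>ld+m$, and let $y=(2^{l+1},0,\dots,0)^\top$. Define $g_k$ and $u_k$ from $y$ as in part (i). Then $\mathbf u$ is the unique minimizer over $\Xi_m$ for the target $e=D\mathbf u$.

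We have $|u_{jd}|\le1$ for $j<l$ and $|u_{jd}|\le2^{l+1-j}$ for $j\ge l$. All other entries are $O(\eta)$. For small $\eta>0$,
\[
\|\mathbf u\|_2^2\le l+6<m/d+7 .
\]
But $u_{ld}=(2,0,\dots,0)^\top\notin\W$, so $c_1(e)>c_1^{\Xi_m}(e)$. \qed

\section{Technical Background Results}

The first lemma is the Hankel estimate behind \cite{boyd1987}. The second is a standard use of de la Vall\'ee Poussin means. We claim no novelty for either.

\begin{lemma}\label{lem:hankel}
Let $\phi_j=CF^jx\in\mathbb C^p$ for $j\ge0$, where $F$ is a Schur stable $d\times d$ matrix, and let $\phi_{-1}$ be arbitrary. If $|\sum_{j\ge-1}\phi_jz^j|\le M$ on the unit circle, then
\[
\sum_{j\ge0}|\phi_j|\le2dM,\qquad\sum_{j\ge0}(j+1)|\phi_j|^2\le dM^2 .
\]
\end{lemma}
\begin{proof}
The Hankel operator $(\phi_{i+j})_{i,j\ge0}$ has rank at most $d$. Up to a reflection, it is a compression of convolution by $\phi$, so its norm is at most $M$. The second sum is its squared Hilbert--Schmidt norm, which is at most $dM^2$.

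Its nuclear norm is at most $dM$. Pair the image of the $j$th basis vector with the unit vector $\phi_{2j}/|\phi_{2j}|$ placed at position $j$, omitting zero terms. Both families are orthonormal, so $\sum_j|\phi_{2j}|\le dM$. Using position $j+1$ gives the same bound for the odd indices.
\end{proof}

\begin{lemma}\label{lem:partial}
Let $\theta$ be a scalar series with $\theta_{j+1}=CF^jx$ for $j\ge0$, where $F$ is as above. If $|\theta|\le1$ on the unit circle, then $|\sum_{j=0}^k\theta_jz^j|\le\ell_d$ for all $k\ge0$ and $|z|=1$.
\end{lemma}
\begin{proof}
Let $b=\lfloor k/d\rfloor+1$ and $a=k+b$, so that $a/b\le d+1$. For $j\in\mathbb Z$, put
\[
\omega_j=\tfrac1b\,\#\{i\in[0:b-1]:\ 0\le j+i<a\}.
\]
These weights lie in $[0,1]$, equal $1$ on $[0:k]$, and vanish for $j\ge k+b$. Their Fourier series is $1/b$ times a product of two Dirichlet sums. At angle $\varphi\in[-\pi,\pi]$, its modulus is at most
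\[
\tfrac1b\min\{a,\pi/|\varphi|\}\min\{b,\pi/|\varphi|\}.
\]
Splitting the integral at $\pi/a$ and $\pi/b$ bounds the mean of this function by $2+\log(a/b)$. Hence
\[
\Big|\sum_{j\ge0}\omega_j\theta_jz^j\Big|\le2+\log(d+1).
\]
This sum differs from the desired one in $b-1\le k/d$ terms of index larger than $k$. By Lemma~\ref{lem:hankel}, $\sum_{j>k}|\theta_j|^2\le d/(k+1)$. By the Cauchy--Schwarz inequality, those terms contribute at most $1$.
\end{proof}

\begin{lemma}\label{lem:spike}
Let $g_j=F^jy$, where $F\in\R^{d\times d}$ is arbitrary, and let $m\ge1$ be an integer. If $\sum_{j<t}\min\{|g_j|^2,1\}\le m/(4d)$, then $|g_k|<1$ for all $k\in[m:t-m-1]$.
\end{lemma}
\begin{proof}
Suppose that $|g_k|\ge1$ for such a $k$. Then $m\ge4d$. Form a random set $J\subseteq[0:m]$ by including each index independently with probability $\beta=2d/m$. Let $P$ be the orthogonal projector onto $\{(F^jx)_{j\in J}:x\in\R^d\}$. Its trace is at most $d$.

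For $i\in J$, the vector $\zeta=(g_{k-i+j})_{j\in J}$ lies in the range of $P$, as one sees by taking $x=g_{k-i}$. All its indices lie in $[0:t-1]$, and $|\zeta_i|=|g_k|\ge1$. Since $P\succeq\zeta\zeta^\top/\|\zeta\|_2^2$, the $i$th diagonal block of $P$ has trace at least
\[
\frac{1}{1+\sum_{j\in J\setminus\{i\}}|\zeta_j|^2}\ge1-\sum_{j\in J\setminus\{i\}}\min\{|\zeta_j|^2,1\}.
\]
Given $i\in J$, the right side has expectation at least $1-\beta m/(4d)=1/2$. Summing over $i$ gives
\[
d\ge(m+1)\beta/2>d,
\]
a contradiction.
\end{proof}

\end{document}
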